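# The convergence threshold of Newton's majorizing sequences has no closed form for rational Hölder exponents below one

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Hölder and center-Hölder conditions with exponent $p$, Newton's method is analysed through scalar majorizing sequences. We study the largest initial step for which these sequences converge, as a function of the ratio of the two constants. For $p=1$ this threshold is algebraic. For every rational $p\in(0,1)$, and more generally whenever $(1+p)/2$ is not an algebraic integer, we prove that it is real-analytic but satisfies no algebraic differential equation on any interval. For these $p$, no closed-form convergence criterion for the sequences is optimal. We also give explicit tests that approach the threshold at a geometric rate.

**Keywords:** Newton's method; Hölder continuity; semilocal convergence; majorizing sequence; differential transcendence.

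**AMS Subject Classification:** 65J15, 47J25, 12H05, 03C64.

## 1. Introduction

Let $\mathcal F$ be a Fréchet differentiable operator from an open convex subset $D$ of a Banach space into a Banach space. We consider the approximation of a solution of $\mathcal F(x)=0$ by Newton's method

$$x_{n+1}=x_n-\mathcal F'(x_n)^{-1}\mathcal F(x_n),\qquad n=0,1,2,\dots \tag{1.1}$$

A semilocal theorem deduces convergence from information around $x_0$. When $\mathcal F'$ is Hölder continuous with exponent $p$, the usual proof compares (1.1) with a scalar sequence, and one must then decide when that sequence converges. Since Vertgeim [13], successively weaker sufficient conditions have been sought [1, 4–6, 11]. Argyros and Khattri [3] continue this work with two sequences involving a Hölder constant $\ell$ and a center-Hölder constant $\ell_0$, and with criteria applied after $N$ preliminary steps.

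We ask whether these improvements can come to an end: *can the weakest criterion for these sequences be written down?* For $p=1$ it can, and it appears in [2]. For rational $p<1$ we show that it cannot.

Each sequence converges exactly when $\ell_0^{1/p}\eta\le H(\ell/\ell_0)$, where $\eta$ bounds the first step and $H$ depends on $p$ and on the sequence. Our main result, Theorem 3.6, states that $H$ satisfies no algebraic differential equation on any interval if $(1+p)/2$ is not an algebraic integer. For such $p$, every closed-form sufficient criterion falls strictly short of $H$ at all but finitely many ratios in each compact interval (Corollary 3.7). Here "closed form" allows exponentials, logarithms, zeros of auxiliary functions, optimization over auxiliary parameters and any fixed number of preliminary steps. These statements concern the majorizing sequences. We do not claim that Newton's method itself fails beyond $H$.

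Applications have $\ell/\ell_0\ge1$, but the obstruction is found as $\ell/\ell_0\to0$. There $H$ has an asymptotic expansion whose exponents accumulate at a finite number. Analyticity carries the conclusion to every interval of ratios.

Section 2 recalls earlier results. Section 3 contains the auxiliary lemmas and the main theorem. Section 4 gives numerical illustrations.

## 2. Preliminaries

Let $p\in(0,1]$, $q=1+p$ and $\lambda=q/2$. Suppose that $\mathcal F'(x_0)$ is invertible, that $\|\mathcal F'(x_0)^{-1}\mathcal F(x_0)\|\le\eta$, and that for $x,y\in D$

$$\|\mathcal F'(x_0)^{-1}(\mathcal F'(x)-\mathcal F'(x_0))\|\le\ell_0\|x-x_0\|^p,\qquad \|\mathcal F'(x_0)^{-1}(\mathcal F'(x)-\mathcal F'(y))\|\le\ell\|x-y\|^p .$$

The first sequence of [3] is

$$t_0=0,\quad t_1=\eta,\quad t_{n+1}=t_n+\frac{\ell\,(t_n-t_{n-1})^{q}}{q\,(1-\ell_0t_n^p)}\quad(n\ge1). \tag{2.1}$$

The second, $\{s_n\}$, is defined in the same way, except that $\ell_0$ replaces $\ell$ when $n=1$. We call $\eta>0$ *admissible* for a sequence if all its terms are less than $\ell_0^{-1/p}$. The sequence then increases to a limit $t^\star$.

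If $\eta$ is admissible and $D$ contains the closed ball of radius $t^\star$ about $x_0$, then (1.1) converges to a solution $x^\star$, and $\|x_n-x^\star\|\le t^\star-t_n$. This standard fact follows by induction from

$$\|\mathcal F'(x_n)^{-1}\mathcal F'(x_0)\|\le(1-\ell_0t_n^p)^{-1},\qquad\|\mathcal F'(x_0)^{-1}\mathcal F(x_n)\|\le\frac{\ell}{q}\|x_n-x_{n-1}\|^q .$$

The last inequality holds with $\ell_0$ when $n=1$, so the same conclusions hold for $\{s_n\}$.

Multiplying all terms by $\ell_0^{1/p}$, **we assume from now on that $\ell_0=1$ and $\ell=K>0$.** For $p<1$, the condition of Cianciaruso [4] recalled in [3] is

$$\eta^p\le\max_{c>1}\ \frac{q\,(1-1/c)^p}{\big(q^{1/(1-p)}+(Kc(c-1)^p)^{1/(1-p)}\big)^{1-p}} . \tag{2.2}$$

We have restored an exponent that is missing in [3]; see Remark 4.2.

An analytic function $H(K)$ is *differentially algebraic* if $P(K,H,H',\dots,H^{(m)})=0$ for some nonzero real polynomial $P$. Equivalently, $K,H,H',\dots$ generate a field of finite transcendence degree over $\mathbb R$.

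A *closed-form criterion* is a set of pairs $(K,\eta)$ definable in $\mathbb R_{\exp}$. This means that it is described by a finite formula built from real constants, $+$, $\cdot$, $\exp$, $<$, logical connectives and quantifiers over real variables. Condition (2.2) is of this kind, as is each criterion in [3] for fixed $N$. Corollary 3.7 will use two known results.

**(A)** (van den Dries and Miller [7]) Allow also the restrictions of real-analytic functions to compact intervals. Every subset of $\mathbb R$ that is then definable is a finite union of points and intervals.

**(B)** (Wilkie [14], Jones and Wilkie [9]) Let $B$ be a function on an interval, definable in $\mathbb R_{\exp}$. On some open subinterval $B=y_1$, where $y=(y_1,\dots,y_m)$ is a smooth solution of a system
$$Q_i(K,y,e^K,e^{y_1},\dots,e^{y_m})=0,\qquad 1\le i\le m,$$
with real polynomials $Q_i$ and nonsingular Jacobian with respect to $y$.

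In (B), implicit differentiation shows that $\mathbb R(K,y,e^K,e^{y_1},\dots,e^{y_m})$ is closed under $d/dK$. Hence $B$ is differentially algebraic on that subinterval.

## 3. Semilocal convergence analysis

We treat the two sequences together. Put $b=K/(pq)$ and write

$$\omega(r)=1-(1-r)^p=p\,r\,g(r).$$

The function $\omega$ is increasing and convex on $[0,1]$. The function $g$ is analytic in the unit disc, with $g(0)=1$ and $1\le g\le1/p$ on $[0,1]$.

For $\{t_n\}$ put $r_n=1-t_n$ and $d_n=t_{n+1}-t_n$. For $\{s_n\}$ put $r_n=1-s_{n+1}$ and $d_n=s_{n+2}-s_{n+1}$. In both cases

$$d_0=\Delta(r_1),\qquad d_n=\frac{b\,d_{n-1}^{\,q}}{r_n\,g(r_n)},\qquad r_{n+1}=r_n-d_n\quad(n\ge1). \tag{3.1}$$

Here $r_1=1-\chi(\eta)$, where respectively

$$\chi(\eta)=\eta\qquad\text{or}\qquad\chi(\eta)=\eta+\frac{\eta^q}{q(1-\eta^p)},$$

and $\Delta$ expresses $d_0$ in terms of $r_1$. Since $\chi'>0$, the function $\Delta$ is analytic near $[0,1)$. On that interval $\Delta'<0$ and $0<\Delta(r)\le1-r$.

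An *orbit* is a solution of (3.1) with $r_1\in(0,1)$. It is *admissible* if all $r_n$ are positive, and *critical* if in addition $r_n\to0$. Define

$$\varphi(d)=b\,d^p+2\sqrt{b\,d^q}.$$

We need five auxiliary results. The first follows the idea in [3] of testing after preliminary steps, and takes into account the distance already travelled.

**Lemma 3.1.** *Suppose that $r_1,\dots,r_{n+1}>0$ and*
$$r_{n+1}\ge\varphi(d_n) \tag{3.2}$$
*for some $n\ge0$. Then the orbit is admissible and not critical.*

*Proof.* Let $\sigma=(d_n^{1-p}/b)^{1/2}$, so that $\varphi(d_n)=d_n/\sigma+(1+\sigma)bd_n^p$. Suppose that $d_{n+i}\le d_n(1+\sigma)^{-i}$ for $0\le i\le j$. Then
$$r_{n+j+1}\ge r_{n+1}-d_n/\sigma\ge(1+\sigma)bd_n^p .$$
Since $g\ge1$, it follows that $d_{n+j+1}/d_{n+j}\le1/(1+\sigma)$. By induction, the lower bound holds for every $j$. ∎

**Lemma 3.2.** *For each $b>0$ there is exactly one critical orbit. If $f=f(b)$ is its initial value, an orbit is admissible if and only if $r_1\ge f$. Moreover, there is $C=C(p,b)$ such that, for all large $n$, (3.2) holds whenever $f+Cnq^{-n}\le r_1<1$.*

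*Proof.* Suppose that the orbit of $r_1$ is admissible and $r_1<r_1'<1$. Since $\omega$ increases and $\Delta$ decreases, induction gives

$$r_n'-r_n\ge r_1'-r_1,\qquad d_n'/d_n\le(d_0'/d_0)^{q^n}<1. \tag{3.3}$$

So the orbit of $r_1'$ is admissible and not critical. Values of $r_1$ near $1$ are admissible by Lemma 3.1 with $n=0$. Let $f$ be the infimum of the admissible values.

On an admissible orbit $d_{n+1}<r_{n+1}$, so (3.1) and $g\le1/p$ give

$$r_{n+1}\ge\sqrt{pb}\;d_n^{\lambda}\qquad(n\ge0). \tag{3.4}$$

The case $n=0$ shows that $f>0$. Letting $r_1\downarrow f$ in (3.4), successively for $n=1,2,\dots$, shows that the orbit of $f$ is admissible. Suppose that it is not critical. Since $d_n\to0$, (3.2) then holds strictly for some $n$. By continuity it also holds for some $r_1<f$, a contradiction. Uniqueness follows from (3.3).

Now compare the critical orbit with that of $r_1'=f+\varepsilon$. By (3.3) and $\Delta'(f)<0$, there is $c>0$ such that, for small $\varepsilon$,
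$$r'_{n+1}\ge\varepsilon,\qquad d_n'\le\exp(-c\varepsilon q^n).$$
Also $\varphi(d)\le(b+2\sqrt b)d^p$ for $d\le1$. Take $\varepsilon=Cnq^{-n}$ with $cpC>\log q$. Then (3.2) holds for large $n$, and by (3.3) it persists for larger initial values. ∎

In the next two lemmas, $r_n$ and $d_n$ refer to the critical orbit, regarded as a function of $b$.

**Lemma 3.3.** *Let $p<1$ and $b_1>0$. There is $\delta>0$ such that, for every $b\in(0,b_1]$ and $n\ge1$, the function $\zeta\mapsto r_n(be^\zeta)$ extends holomorphically to $|\zeta|<\delta$, with*
$$|r_n(be^\zeta)/r_n(b)-1|\le1/2 .$$
*In particular, $f$ is real-analytic on $(0,\infty)$.*

*Proof.* Lemma 3.1 with $n=0$ gives $\bar r<1$ such that $f(b)\le\bar r$ for all $b\le b_1$. All constants below are independent of $b\in(0,b_1]$, and all norms are supremum norms.

Fix $b$. Since the orbit is critical, $r_n=\sum_{k\ge n}d_k$. For a bounded complex sequence $v=(v_n)_{n\ge1}$ put

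$$u_n=\frac1{r_n}\sum_{k\ge n}d_kv_k .$$

Then $\|u\|\le\|v\|$ and

$$u_n=\frac{d_n}{r_n}v_n+\frac{r_{n+1}}{r_n}u_{n+1}, \tag{3.5}$$

which is a convex combination with positive weights. For small $v$, the sequences $r_n(1+u_n)$ and $d_n(1+v_n)$ solve (3.1) with parameter $be^\zeta$ if, for all $n\ge1$,

$$G_n(v):=\log(1+v_n)+\log\frac{\omega(r_n(1+u_n))}{\omega(r_n)}-q\log(1+v_{n-1})=\zeta .$$

For $n=1$, the expression $1+v_0$ stands for $\Delta(r_1(1+u_1))/\Delta(r_1)$.

The functions $g$ and $\Delta$ are analytic and positive near $[0,\bar r]$. So there are $M$ and $\varepsilon_0\le1/2$, with $\bar r(1+\varepsilon_0)<1$, such that $G$ is holomorphic near the ball $\|v\|\le\varepsilon_0$ and satisfies $\|G'(v)-G'(0)\|\le M\|v\|$ there. We have $G(0)=0$, and $A=G'(0)$ is given by

$$(Av)_n=v_n+\kappa_nu_n-qv_{n-1},$$

where now $v_0=-\kappa_0u_1$. Here $\kappa_0=-r_1\Delta'(r_1)/\Delta(r_1)>0$ and $\kappa_n=r_n\omega'(r_n)/\omega(r_n)$ for $n\ge1$. By convexity of $\omega$, and after enlarging $M$, we have $1\le\kappa_n\le M$ for $n\ge1$.

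Restrict to sequences $v$ that are constant from index $N$ on, and keep only the first $N$ equations. Denote the resulting maps on $\mathbb C^N$ by $G^N$ and $A_N$. We claim that $\|A_N^{-1}\|\le C$, with $C$ independent of $N$.

It suffices to consider real $v$. Let $m=\|A_Nv\|$. Since $u_n=v_N$ for $n\ge N$, the maximum of $|u_n|$ is attained at some $n\le N$. Changing the sign of $v$, assume that $u_n=\|u\|$. By (3.5), $v_n\ge u_n$. Also $v_{n-1}\le u_n$, by (3.5) if $n\ge2$ and because $v_0\le0$ if $n=1$. Therefore

$$m\ge(1+\kappa_n-q)u_n\ge(1-p)\|u\| .$$

Next choose $k\in\{1,\dots,N\}$ with $|v_k|=\|v\|$. If $k=N$, then $\|v\|\le\|u\|$. Otherwise the equation with index $k+1$ gives $q\|v\|\le\|v\|+M\|u\|+m$. This proves the claim.

Let $\varepsilon=\min\{\varepsilon_0,1/(2CM)\}$ and $\delta=\varepsilon/(2C)$. For $|\zeta|<\delta$, the map
$$v\mapsto v-A_N^{-1}\big(G^N(v)-(\zeta,\dots,\zeta)\big)$$
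is a contraction of the ball $\|v\|\le\varepsilon$ into itself. Its fixed point is holomorphic in $\zeta$ and real for real $\zeta$.

By Montel's theorem and a diagonal argument, these fixed points converge coordinatewise along a subsequence of $N$. The limit $v(\zeta)$ has holomorphic coordinates and $\|v(\zeta)\|\le\varepsilon$. By dominated convergence it solves all the equations. For real $\zeta$, the numbers $r_n(1+u_n)$ are positive and tend to zero. By Lemma 3.2 they form the critical orbit for $be^\zeta$. ∎

Put $z=\sqrt b$ and $\theta=z\,d/dz$. Define $E_0=0$ and $E_n=1+\lambda+\dots+\lambda^{n-1}$, so that $E_{n+1}=1+\lambda E_n$.

**Lemma 3.4.** *Suppose that $\lambda$ is not an algebraic integer. There are real numbers $\gamma_1<\gamma_2<\cdots$ tending to $1/(1-\lambda)$, and nonzero real numbers $a_k$, such that for all $k\ge1$ and $j\ge0$*

$$\theta^j\Big(f-\sum_{i<k}a_iz^{\gamma_i}\Big)=O(z^{\gamma_k})\qquad(z\downarrow0). \tag{3.6}$$

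*Proof.* The hypothesis implies $p<1$. We write $\asymp$ when the ratio of two quantities stays between positive constants as $z\downarrow0$. These constants may depend on $n$.

*Step 1: orders of magnitude.* We show that $r_n\asymp d_n\asymp z^{E_n}$ for $n\ge1$. We have $d_0\asymp1=z^{E_0}$, because $f\le\bar r$. Suppose that $d_n\asymp z^{E_n}$. A critical orbit violates (3.2), so together with (3.4) we obtain

$$\sqrt p\,z\,d_n^\lambda\le r_{n+1}<2z\,d_n^\lambda+z^2d_n^p .$$

Since $2+pE_n-E_{n+1}=\lambda^n>0$, the last term is negligible. Thus $r_{n+1}\asymp z^{E_{n+1}}$, and (3.1) gives the same order for $d_{n+1}$.

Put $\xi_n=z^{\lambda^{n-1}}$, $w_1=r_1$, and $w_n=r_n/r_{n-1}$ for $n\ge2$. Then $\xi_1\cdots\xi_n=z^{E_n}$ and $w_n\asymp\xi_n\to0$. Lemma 3.3 and Cauchy's estimates give

$$\theta^jw_n=O(\xi_n)\qquad(j\ge0). \tag{3.7}$$

*Step 2: dependence on finitely many variables.* We show that for small $z$

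$$w_n=\xi_nV_n(\xi_1,\dots,\xi_n,w_{n+1}), \tag{3.8}$$

where $V_n(\xi,w)$ is analytic near the origin and $V_n(0,w)=\sqrt{c_n/(1-w)}$ with $c_n>0$.

Let $y_n=w_n/\xi_n$ and $\rho_n=y_1\cdots y_n$. Since $d_n=r_n(1-w_{n+1})$ for $n\ge1$, the recurrence (3.1) becomes

$$y_1^2(1-w_2)\,g(\xi_1y_1)=\Delta(\xi_1y_1)^q,$$

$$y_n^2(1-w_{n+1})\,g(\xi_1\cdots\xi_n\rho_{n-1}y_n)=\rho_{n-1}^{\,q-2}(1-\xi_ny_n)^q\qquad(n\ge2).$$

Suppose that (3.8) holds for all indices below $n$. If $n\ge2$, successive substitution expresses $\rho_{n-1}$ as a positive analytic function of $\xi_1,\dots,\xi_{n-1}$ and $w_n=\xi_ny_n$. The $n$-th equation is therefore analytic in $(\xi_1,\dots,\xi_n,w_{n+1},y_n)$. At $\xi=0$ it reduces to $y_n^2(1-w_{n+1})=c_n$ for some $c_n>0$. Since $y_n\asymp1$, we get $y_n\to\sqrt{c_n}$. The implicit function theorem now gives (3.8).

*Step 3: the expansion.* Fix $N\ge1$ and write $\xi=(\xi_1,\dots,\xi_N)$. Composing (3.8) for $n=1,\dots,N$ gives $f=\Phi_N(\xi,w_{N+1})$, with $\Phi_N$ analytic near the origin. By the chain rule, $\partial_w\Phi_N$ is $\xi_1\cdots\xi_N$ times an analytic function whose value at the origin is $\prod_{n\le N}(\sqrt{c_n}/2)$. Hence

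$$f=\Phi_N(\xi,0)+\xi_1\cdots\xi_N\,w_{N+1}\,W_N(\xi,w_{N+1}),$$

where $W_N$ is analytic and $W_N(0)>0$. The last term is asymptotic to $C_Nz^{E_{N+1}}$ for some $C_N>0$. By (3.7), all its $\theta$-derivatives are $O(z^{E_{N+1}})$.

The function $\Phi_N(\xi,0)$ is a convergent series of powers $z^\gamma$, where $\gamma$ is a combination of $1,\lambda,\dots,\lambda^{N-1}$ with nonnegative integer coefficients. Only finitely many such $\gamma$ lie below any given bound. None equals $E_{N+1}=1+\dots+\lambda^N$, since otherwise $\lambda$ would be a root of a monic integer polynomial.

Let $S_N$ be the finite sum of the terms with $\gamma<E_{N+1}$. The remaining terms sum to $o(z^{E_{N+1}})$, together with all $\theta$-derivatives. Therefore

$$f-S_N\sim C_Nz^{E_{N+1}},\qquad\theta^j(f-S_N)=O(z^{E_{N+1}}).$$

It follows that $S_{N+1}$ consists of $S_N$, the nonzero term $C_Nz^{E_{N+1}}$, and finitely many terms with exponents in $(E_{N+1},E_{N+2})$. Listing all nonzero terms in increasing order of exponent gives (3.6). ∎

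Restrictions on the exponents of series that solve algebraic differential equations go back to Ostrowski [12]. For formal series with real exponents, see Grigor'ev and Singer [8]. We need a version for asymptotic expansions and include a proof, in the spirit of Kaplansky's treatment of pseudo-convergent sequences [10].

**Lemma 3.5.** *Let $f$ be smooth on some interval $(0,z_0)$ and satisfy (3.6), where $\{\gamma_k\}$ is strictly increasing and bounded and all $a_k\ne0$. Then, for every nonzero real polynomial $P(z,Y_0,\dots,Y_m)$, the function*
$$P[f]:=P(z,f,\theta f,\dots,\theta^mf)$$
*is not identically zero.*

*Proof.* Put $f_k=\sum_{i<k}a_iz^{\gamma_i}$. Let $\mathcal N_k$ be the set of smooth functions $\psi$ with $\theta^j(\psi-f_k)=O(z^{\gamma_k})$ for all $j$. These sets are convex and decrease with $k$. The set $\mathcal N_k$ contains $f$ and every $f_i$ with $i\ge k$. We prove the following stronger statement.

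$(*)$ *For each $P\neq0$ there are $k$, $c\ne0$ and $\mu$ such that $P[\psi]\sim cz^\mu$ for every $\psi\in\mathcal N_k$.*

We use induction on the total degree in $Y$. Degree zero is clear. Otherwise, apply $(*)$ to each nonzero $P_j=\partial P/\partial Y_j$. This gives $P_j[\psi]\sim\beta_jz^{\nu_j}$ on a common set $\mathcal N_{k_0}$, with $\beta_j\neq0$. Put
$$\nu=\min_j\nu_j,\qquad\pi(\gamma)=\sum_{\nu_j=\nu}\beta_j\gamma^j .$$
The polynomial $\pi$ is nonzero. For $k\ge k_0$ and $\psi\in\mathcal N_k$,

$$P[\psi]-P[f_k]=\sum_j\theta^j(\psi-f_k)\int_0^1P_j[f_k+t(\psi-f_k)]\,dt .$$

Each integrand is a polynomial in $t$. Its integral is thus a fixed finite combination of its values, with weights summing to one, and so is asymptotic to $\beta_jz^{\nu_j}$ when $P_j\ne0$. Consequently

$$P[\psi]-P[f_k]=O(z^{\nu+\gamma_k}), \tag{3.9}$$

$$P[f_{k+1}]-P[f_k]=(a_k\pi(\gamma_k)+o(1))\,z^{\nu+\gamma_k}. \tag{3.10}$$

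The function $P[f_k]$ is a finite sum of real powers of $z$. If for some $k\ge k_0$ it contains a power with exponent less than $\nu+\gamma_k$, then (3.9) proves $(*)$.

Suppose that this never happens. Then $P[f_{k+1}]=o(z^{\nu+\gamma_k})$. For large $k$ we have $\pi(\gamma_k)\ne0$, so (3.10) shows that $z^{\nu+\gamma_k}$ occurs in $P[f_k]$. Hence

$$\nu+\gamma_k=n+\gamma_{i_1}+\dots+\gamma_{i_l},\qquad i_1,\dots,i_l<k,$$

where the nonnegative integers $n,l$ are bounded by the degree of $P$.

Pass to a subsequence of $k$ along which $n,l$ are constant and each $i_j$ is either constant or tends to infinity. Let $J$ be the set of $j$ of the second kind, and let $\bar\gamma=\lim\gamma_k$. Subtracting the identity from its limit gives

$$\bar\gamma-\gamma_k=\sum_{j\in J}(\bar\gamma-\gamma_{i_j}).$$

The left side is positive. The right side is zero if $J$ is empty, and exceeds the left side otherwise. This contradiction proves $(*)$. ∎

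We can now state the main result. For $N\ge1$, consider the test

$$t_1,\dots,t_{N+1}<1\quad\text{and}\quad1-t_{N+1}\ge\varphi(t_{N+1}-t_N), \tag{$T_N$}$$

with $s$ in place of $t$ for the second sequence.

**Theorem 3.6.** *Let $p\in(0,1]$, $\ell_0=1$ and $\ell=K$, and consider either $\{t_n\}$ or $\{s_n\}$. There is a real-analytic function $H:(0,\infty)\to(0,1)$ such that $\eta$ is admissible if and only if $\eta\le H(K)$. Moreover:*

1. *Each test $(T_N)$ implies admissibility. For fixed $p$ and $K$ there is $C$ such that, for all large $N$, the test holds whenever $0<\eta\le H(K)-CN(1+p)^{-N}$.*
2. *If $p=1$, then $H$ is algebraic. For $\{t_n\}$ and $\{s_n\}$ it equals, respectively,*
$$\frac4{4+K+\sqrt{K^2+8K}}\qquad\text{and}\qquad\frac4{4+\sqrt K+\sqrt{K+8}} .$$
3. *If $(1+p)/2$ is not an algebraic integer, then $H$ is not differentially algebraic on any interval.*

*In particular, for rational $p\in(0,1]$, the threshold is differentially algebraic if and only if $p=1$.*

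*Proof.* Define $H$ by $\chi(H(K))=1-f(K/(pq))$. The admissibility criterion and assertion 1 follow from Lemmas 3.1 and 3.2 and from $\chi'>0$. For $p<1$, analyticity follows from Lemma 3.3.

Let $p=1$ and $h_n=d_n/r_n$. Then $h_{n+1}=\frac K2h_n^2/(1-h_n)^2$ for $n\ge1$. This map has the fixed point $h=4/(4+K+\sqrt{K^2+8K})$ in $(0,1)$. If $h_1=h$, then $r_n$ decreases geometrically to zero, so the orbit is critical. For the two sequences, $h_1$ equals $K\eta^2/(2(1-\eta)^2)$ and $\eta^2/(2(1-\eta)^2)$ respectively. Solving $h_1=h$ gives assertion 2, that is, the conditions recorded in [2].

For assertion 3, suppose that $H$ is differentially algebraic on an interval. Adjoin $z=\sqrt{K/(pq)}$ and $H^p$ to the field generated by $K,H,H',\dots$. The resulting field has finite transcendence degree. It is closed under $\theta=2K\,d/dK$ and contains $f=1-\chi(H)$. So $P[f]=0$ on an interval for some $P\ne0$. By Lemma 3.3, $P[f]$ is analytic for all $z>0$, and hence vanishes identically. This contradicts Lemmas 3.4 and 3.5.

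The last statement follows because no rational number in $(1/2,1)$ is an algebraic integer. ∎

**Corollary 3.7.** *Suppose that $(1+p)/2$ is not an algebraic integer. Let $\mathcal C$ be a closed-form criterion that implies admissibility for one of the two sequences, and put*
$$B(K)=\sup\big(\{0\}\cup\{\eta:(K,\eta)\in\mathcal C\}\big).$$
*In every compact interval $I\subset(0,\infty)$, we have $B(K)<H(K)$ for all but finitely many $K$. At each $K$ where $B(K)<H(K)$, the test $(T_N)$ with $N$ large accepts values $\eta>B(K)$.*

*Proof.* The function $B$ is definable in $\mathbb R_{\exp}$, and $B\le H$. Since $H$ is analytic, (A) applies to $\{K\in I:B(K)=H(K)\}$. If this set were infinite, it would contain an interval. By (B), $H$ would be differentially algebraic on a subinterval, contrary to Theorem 3.6. The last claim follows from assertion 1 of that theorem. ∎

**Remark 3.8.** The criterion "$\mathcal C$ or $(T_N)$" is again of closed form. So, for these $p$, there is no weakest closed-form criterion, even on an arbitrarily short interval of ratios. Also, since the rationals are dense, no closed formula in both variables $(p,K)$ equals the threshold on a nonempty open subset of $(0,1)\times(0,\infty)$.

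**Remark 3.9.** The exponents $p<1$ not covered by assertion 3 form a countable set of irrational algebraic numbers, such as $\sqrt5-2$. For them, $E_{N+1}$ may coincide with other exponents in Lemma 3.4, and we have not excluded cancellation. We leave these cases open.

## 4. Numerical work

**Example 4.1.** Take $p=1/2$, the exponent of the boundary value problem in [3], and the sequence $\{t_n\}$. Here $\lambda=3/4$, $z=\sqrt{4K/3}$, and every $c_n$ equals $1$. Lemma 3.4 gives

$$1-H(K)=z+\tfrac12z^{7/4}-\tfrac78z^2+\tfrac14z^{37/16}+O(z^{5/2})\qquad(K\to0).$$

In the full expansion, the exponent $4(1-(3/4)^{N+1})$ occurs with coefficient $2^{-N}$ for every $N\ge0$. These exponents accumulate at $4$.

Now take $K=1$, as in [3]. Condition (2.2) allows $\eta$ up to about $0.2236$. Table 1 lists rounded values of (2.1) for two larger initial steps.

| $\eta$ | $t_2$ | $t_3$ | $t_4$ | $t_5$ | $t_6$ | $t_7$ | $t_8$ | $t_9$ | $t_{10}$ |
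|---|---|---|---|---|---|---|---|---|---|
| 0.237 | 0.387 | 0.489 | 0.562 | 0.614 | 0.651 | 0.675 | 0.689 | 0.695 | 0.697 |
| 0.240 | 0.394 | 0.501 | 0.582 | 0.647 | 0.703 | 0.758 | 0.823 | 0.945 | $>1$ |

*Table 1. The sequence (2.1) for $p=1/2$ and $\ell=\ell_0=1$.*

For $\eta=0.237$ we have $1-t_8\approx0.311$ and $\varphi(t_8-t_7)\approx0.252$, so $(T_7)$ holds. The value $\eta=0.240$ is not admissible. Hence $0.237<H(1)<0.240$.

**Remark 4.2.** To verify (2.2), fix $c>1$ and put $R=\eta/(1-1/c)$. The bounds $d_n\le\eta c^{-n}$ propagate by induction provided that

$$R^p\Big[\frac Kq\,c(c-1)^p\,x^p+(1-x)^p\Big]\le1\qquad(0\le x\le1).$$

Maximizing over $x$ by Hölder's inequality gives (2.2). It also gives $R<1$, so the orbit is not critical. Thus (2.2) is strictly below the threshold for *every* $p\in(0,1)$ and $K>0$, and $(T_N)$ improves on it for large $N$.

In formula (2.5) of [3], the factor $(c-1)^p$ is printed as $c-1$. That version would allow $\eta$ up to about $0.268$ in Example 4.1, which Table 1 rules out for (2.1). The table also shows that a test after preliminary steps must take account of the distance travelled, which Lemma 3.7 of [3] does not. For $\eta=0.240$, the step $t_2-t_1\approx0.154$ satisfies (2.2), yet $\eta$ is not admissible.
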